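# (How Much) Truth Can Debate Extract from a Bayesian Judge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the feature debates of Kovařík and Carey (2019), two AI systems reveal facts to a judge who takes them at face value. We determine the best accuracy that any debate design can guarantee with a judge who weighs $k$ out of $n$ features at a time. We then give a single design, *precedent debate*, which attains this accuracy to within $\epsilon$ for every prior and every yes/no question, even if the judge is biased. It uses no ground-truth labels and no algorithm for the answer, and it consults the judge once. Its only extra resource is precedents: unlabeled cases that share some evidence with a case under discussion. We prove that following precedents to depth $\Theta(B\log\binom nk/\epsilon)$ is both sufficient and necessary, where $B$ is the permitted sensitivity to the judge's bias. In particular, debates confined to the actual case can do no better than guessing on questions that precedent debate answers almost perfectly.

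## 1 Introduction

People can often interpret a few facts without being able to solve the problem that the facts come from. For example:

- A physician can estimate the chance of a disease from five test results, but not from a million measurements.
- An editor can say how worrying a few passages of a report are, but has no procedure that decides whether the report is sound.

Irving, Christiano, and Amodei (2018) proposed helping such a person by letting two AI systems debate. The strongest guarantees for debate assume that the truth is the output of a given computation, or that it has a decomposition whose steps the judge can verify. Neither assumption holds in these examples.

Kovařík and Carey (2019) studied a model without such assumptions. Their debaters reveal features of the world, and their judge reports a posterior. They asked when debate tracks the truth and how it should be designed. They showed that feature debate works when there is time to reveal everything relevant, and that it can fail otherwise. One obstacle is cherry-picking: a judge who interprets every fact correctly can still be misled by the choice of facts.

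This paper answers both questions for the expected error on yes/no questions, allowing the judge to be biased. It has three parts:

1. There is a number, the *ambiguity*, below which no design can guarantee its error.
2. One debate game, which is told neither the prior nor the question, attains this number. Its length is polylogarithmic in the number of possible arguments.
3. Attaining the number requires examining other cases, and we determine up to a constant factor how far from the actual case the debate has to go.

The first part applies a known minimax principle. The other two are our main results (Theorems 11 and 15).

Section 2 sets up the model and Section 3 constructs precedent debate. Section 4 characterizes the questions it answers, and Section 5 gives the lower bound. Sections 6 and 7 discuss limitations and related work. The longer proofs are in Appendix A.

## 2 Judges with Limited Patience

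### 2.1 Questions and Judges

**Definition 1 (Environment).** A **world** $w\in[0,1]^n$ is drawn from an arbitrary Borel prior $\pi$. The true answer is a bit $X$, and we identify the **question** with $f(w)=\Pr[X=1\mid w]$. The **error** of answers $g:[0,1]^n\to[0,1]$ is
$$\mathrm{err}(g,f)=\mathbf E\,|X-g|=\mathbf E\,[f(1-g)+(1-f)g].$$

For Boolean $f$, this is the expected debate error of Kovařík and Carey. Fractional values arise when the answer also depends on things that cannot be shown to the judge. All functions are assumed measurable.

Fix a **patience** $k\ge1$. An **argument** is a set $S$ of at most $k$ features. Let $\Delta$ be the number of arguments, so that $\log\Delta=\Theta(\log\binom nk)$ for $k\le n/2$. We write $P_Su=\mathbf E[u\mid w_S]$.

**Definition 2 (Judge and bias).** A **judge** $J$ has an **opinion** $J_S(w)\in[0,1]$ for each argument $S$, depending only on $w_S$. Its **bias** on a question $f$ is
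$$\mathrm{bias}(f)=\mathbf E\,\max_S|J_S-P_Sf|.$$
The judge is **exact** if $J_S=P_Sf$ for all $S$.

The judge of an $N$-round feature debate is the exact judge with patience $2N$. Bias measures the worst misjudgment that a debater can find in an average world. We do not assume that the opinions are consistent with each other.

### 2.2 What a Design Can Guarantee

By a *design* we mean any debate game that has access to the question only through the judge. Its rules may depend on $\pi$ and $J$ in any way, and it may be arbitrarily long. Two questions with the same prior and judge then give the same game. An equilibrium of this game, with expected outcome $g(w)$, is an equilibrium whichever question is the real one, even if the debaters know the answer. Following Kovařík and Carey, we require guarantees to hold in every equilibrium.

We consider guarantees of the form
$$\mathrm{err}(g,f)\le\alpha+B\cdot\mathrm{bias}(f)\qquad\text{for all }f.\tag{1}$$

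**Definition 3 (Ambiguity).** Let $\varphi(x)=\min\{x,1-x\}$. The **ambiguity** of $(\pi,J)$ at sensitivity $B$ is
$$\alpha_B=\sup_h\ \big\{\mathbf E\,\varphi(h)-B\cdot\mathrm{bias}(h)\big\},$$
where $h$ ranges over all questions.

**Proposition 4 (Limit for all designs).** *If $g$ satisfies (1), then $\alpha\ge\alpha_B$.*

*Proof.* For every $h$ we have $\mathrm{err}(g,h)\ge\mathbf E\,\varphi(h)$. Apply (1) to $h$. ∎

The linear form of (1) loses nothing. On questions of bias at most $\tau$, every design has worst-case error at least $e(\tau)=\sup\{\mathbf E\varphi(h):\mathrm{bias}(h)\le\tau\}$. This function is concave and nondecreasing. At any $\tau>\inf_h\mathrm{bias}(h)$ it has a supporting line, and the slope $B$ of that line satisfies $\alpha_B+B\tau=e(\tau)$.

### 2.3 Longer Feature Debates Are Not Enough

**Proposition 5 (Convergence to the wrong answer).** *For every $\delta>0$ there are infinitely many independent Boolean features and a monotone Boolean question $f$ such that $\Pr[f=1]\le\delta$, but all optimal answers in the $N$-round feature debate tend to $1$ almost surely as $N\to\infty$.*

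The judge here is exact, and would do far better by ignoring the debate. The last-mover advantage, which Kovařík and Carey suggest as a warning sign, tends to zero. Christiano, Neyman, and Xu (2022, Appendix E.3) observed a related divergence for debates about an infinite sum.

## 3 Precedent Debate

### 3.1 Weighing Arguments

A striking fact means little if advocates who have it usually have a thousand others to choose from. We therefore weigh an argument by how often it is chosen in the cases where it is available.

A **selection rule** $y$ assigns to each world a probability vector $(y_{S,\sigma})$ on arguments $S$ and sides $\sigma\in\{+1,-1\}$. Its **tally** and **verdict** are
$$p_y=\sum_{S,\sigma}\sigma\,P_S\,y_{S,\sigma},\qquad g_y=\mathrm{clip}\Big(\frac{1+Bp_y}2\Big),$$
where clip is the projection onto $[0,1]$. A rule can abstain by splitting mass equally between $(\emptyset,+1)$ and $(\emptyset,-1)$.

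For a bounded function $u$, let $R(u)$ and $Pu$ be the vectors with coordinates $\sigma(J_S-P_Su)$ and $P_Su$, respectively. Put $\omega_y=\sum_{S,\sigma}P_Sy_{S,\sigma}$. Conditional expectations are self-adjoint, so
$$\mathbf E\langle y,R(u)\rangle=\mathbf E\langle y,R(0)\rangle-\mathbf E[p_yu],\qquad\mathbf E\langle y,Pu\rangle=\mathbf E[\omega_yu].\tag{2}$$
Define
$$L(h,y)=\mathbf E\big[\varphi(h)-B\langle y,R(h)\rangle\big],\qquad U(y)=\sup_hL(h,y).$$
Using (2) and maximizing pointwise gives
$$U(y)=\mathbf E\,\psi(Bp_y)-B\,\mathbf E\langle y,R(0)\rangle,\qquad\psi(p)=\max\Big\{0,\frac{1+p}2,p\Big\}.\tag{3}$$
The next lemma adapts the duality of Balsubramani and Freund (2015a,b).

**Lemma 6 (Verdicts).** *For every selection rule $y$ and question $f$, we have $\alpha_B\le U(y)$ and $\mathrm{err}(g_y,f)\le U(y)+B\cdot\mathrm{bias}(f)$.*

*Proof.* We have $\mathbf E\langle y,R(h)\rangle\le\mathrm{bias}(h)$, which gives the first claim. For real $p$ and $g=\mathrm{clip}((1+p)/2)$, both $g$ and $1-g+p$ are at most $\psi(p)$. Hence $f(1-g)+(1-f)g\le\psi(p)-pf$. Take $p=Bp_y$. By (2) and (3), the right-hand side has expectation $U(y)+B\,\mathbf E\langle y,R(f)\rangle$. ∎

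### 3.2 Finding the Weights

We need a rule with $U(y)$ close to $\alpha_B$ that can be computed with few nested conditional expectations. We alternate between a provisional answer $h_t$ and a rule $y_t$ that favors the arguments on which the provisional answers have disagreed most with the judge.

Let $\eta=1/30$, let $h_0=0$, and let $y_0$ be uniform. Write $p_t,\omega_t$ for $p_{y_t},\omega_{y_t}$. For $t=1,\dots,T$, define in each world
$$y_t\propto\exp(\eta\tilde z_t),\qquad\tilde z_t=\sum_{s=1}^{t-1}R(h_s)+R(h_{t-1})-P(h_{t-1}^2),\tag{4}$$
$$h_t=\arg\max_{x\in[0,1]}\ \Big\{\sum_{s=1}^t\Big(\frac{\varphi(x)}B+p_sx\Big)-(1+\omega_t)x^2\Big\}.\tag{5}$$
Let $\bar y$ and $\bar h$ be the averages over $t=1,\dots,T$. The quadratic terms come from Sherman's (2017) area-convex regularizer. The repeated term $R(h_{t-1})$ is an optimistic prediction in the sense of Rakhlin and Sridharan (2013).

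**Lemma 7 (Convergence).** *For every $\pi$ and $J$,*
$$U(\bar y)\le\mathbf E\,\varphi(\bar h)-B\cdot\mathrm{bias}(\bar h)+\frac{33B\ln(2\Delta)}T\le\alpha_B+\frac{33B\ln(2\Delta)}T.$$

From now on, let $0<\epsilon\le1$, $B\ge\epsilon$, and $T=\lceil132B\ln(2\Delta)/\epsilon\rceil$. The last term is then at most $\epsilon/4$. We call a quantity **small** if it is bounded by a fixed polynomial in $\log\Delta$, $B$, and $1/\epsilon$.

### 3.3 The Game and Its Optimal Play

**Definition 8 (Precedents).** An **$S$-precedent** of a world $w$ is a sample from $\pi$ conditioned on agreeing with $w$ on $S$. A **library** of depth $r$ and width $m$ is a tree of worlds rooted at the actual world. Each world at distance less than $r$ from the root has, for each argument $S$, $m$ independent $S$-precedents as children.

Precedents carry no labels. Replacing each $P_S$ in (4) and (5) by an average over precedents gives the following.

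**Lemma 9 (Implementation).** *There are a width $m$ and a circuit, depending only on $n,k,B,\epsilon$, with these properties.*

- *Its inputs are the judge's opinions, rounded, on a library of depth $2T$ and width $m$.*
- *Its depth is small. Each gate applies a polynomial-time operation to at most two numbers of small bit length.*
- *For every $\pi$ and $J$, its output $\hat g\in[0,1]$ satisfies $\mathbf E|\hat g-g_{\bar y}|\le\epsilon/4$.*

We let the debaters dispute this circuit by the standard method of following a disagreement (Canetti, Riva, and Rothblum 2013; Irving, Christiano, and Amodei 2018).

**Definition 10 (Precedent debate).**

1. The world and its library are drawn and made available to both debaters.
2. The debaters simultaneously give answers, which are their claims about the output gate. Equal answers end the debate in a draw.
3. At a disputed gate, each debater in turn states values for its inputs. A debater whose values do not produce their claim loses. Otherwise the dispute moves to the first input on which they differ.
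4. When the dispute reaches an opinion, the judge is shown the at most $k$ features concerned. A debater who predicted the rounded opinion wins. If neither did, the debate is drawn.
5. The winner gets $1$ and the loser $-1$, and a draw gives both $0$. The outcome is the winner's answer, with draws broken randomly.

**Theorem 11 (Precedent debate is optimal).** *In precedent debate, the debaters exchange $\mathrm{poly}(\log\Delta,B,1/\epsilon)$ bits, the judge gives at most one opinion, and the library has depth $O(B\log\Delta/\epsilon)$. For every prior, judge, and question $f$, the error in every equilibrium is at most*
$$\alpha_B+\epsilon+B\cdot\mathrm{bias}(f).$$
*Thus, if any design satisfies (1), even one tailored to the prior and the judge, then precedent debate satisfies (1) with $\alpha+\epsilon$ in place of $\alpha$.*

*Proof.* The resource bounds follow from Lemma 9. A debater who states the true gate values never loses, and wins whenever the opponent's answer differs from $\hat g$. So the game has value $0$, and in every equilibrium both answers equal $\hat g$ almost surely. Lemmas 6, 7, and 9 bound the error of $\hat g$ by $\alpha_B+\epsilon/2+B\cdot\mathrm{bias}(f)$. The last claim follows from Proposition 4. ∎

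The incentives are robust: a strategy that departs from the answer $\hat g$ with probability $\delta$ loses $\delta$ in expectation against truthful play.

## 4 Which Questions Can Be Debated?

### 4.1 A Characterization

Define
$$V_B(f)=\inf_y\ \mathbf E\,\psi\big((1-2X)Bp_y\big).$$
The loss inside the expectation is zero when $Bp_y$ has the right sign and magnitude at least $1$. So $V_B(f)$ measures how far $f$ is from being a weighted vote of arguments.

**Corollary 12 (Debatable questions).** *For the exact judge, $\alpha_B=V_B(f)$. For any judge, precedent debate has error at most $V_B(f)+\epsilon+2B\cdot\mathrm{bias}(f)$.*

*Proof.* Letting $T\to\infty$ in Lemma 7 and using Lemma 6 gives $\alpha_B=\inf_yU(y)$. Since $\psi(p)-p=\psi(-p)$, equations (2) and (3) give
$$U(y)=\mathbf E\,\psi\big((1-2X)Bp_y\big)-B\,\mathbf E\langle y,R(f)\rangle.$$
Hence $|\alpha_B-V_B(f)|\le B\cdot\mathrm{bias}(f)$. Apply Theorem 11. ∎

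### 4.2 Three Kinds of Questions

In these examples the judge is exact.

**Questions the judge could investigate.** Suppose some strategy that adaptively inspects $k$ features has error $\delta$. For $B\ge1$, put mass $1/B$ on the set it inspects and the side it chooses, and abstain with the rest. Each $y_{S,\sigma}$ depends only on $w_S$, so $Bp_y=\pm1$ is the strategy's answer and $V_B(f)\le\delta$. Precedent debate is therefore never more than $\epsilon$ worse than the best such investigation. Proposition 5 shows that feature debate lacks this property.

**Unfair questions.** Let $f$ be the conjunction of $n$ independent bits, each equal to $0$ with probability $\rho=1-2^{-1/n}$. The all-ones world has probability $1/2$. In that world, $N$ rounds of feature debate leave the judge's belief at most $2^{-1+2N/n}$, so accuracy takes $\Omega(n)$ rounds.

Now take $k=1$. Put mass $1/4$ on $(\emptyset,+1)$. Spread the rest evenly over the pairs $(\{i\},-1)$ with $w_i=0$, abstaining if there are none. If there are $K$ zeros, symmetry gives $4p_y=1-3K/(2n\rho)$. As $n\rho\le\ln2$, this is $1$ for $K=0$ and below $-1$ otherwise. So $V_4(f)=0$, and precedent debate has error at most $\epsilon$ with length $\mathrm{poly}(\log n,1/\epsilon)$.

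**Questions beyond the judge.** If $f$ is the parity of $k+1$ uniform bits, all opinions are $1/2$ and $\alpha_B=1/2$. No design repairs this failure.

### 4.3 Certifying Success

**Corollary 13 (Observable ambiguity).** *A debate with the resources of Theorem 11 elicits a number $\hat c\in[-B,1/2]$ with $|\mathbf E\,\hat c-\alpha_B|\le\epsilon$.*

*Proof.* Let $c=\varphi(\bar h)-B\max_S|J_S-P_S\bar h|$. Lemmas 6 and 7 give $\alpha_B-\epsilon/4\le\mathbf E\,c\le\alpha_B$. The proof of Lemma 9 also approximates $c$. Debate the resulting circuit. ∎

Averaging $\hat c$ over $O((1+B)^2/\epsilon^2)$ independent cases estimates $\alpha_B$ to within $O(\epsilon)$. A user with a bound on the judge's bias can thus certify the debate's accuracy without ground truth.

### 4.4 Debate with Discrete Features

The library of Lemma 9 is very large. When features are discrete, an ordinary unlabeled data set can replace it.

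**Proposition 14 (Efficient debaters).** *Suppose each feature takes at most $q$ values. Then the error bound of Theorem 11 can be attained with an archive of $M=\lceil q^k(8B\Delta/\epsilon)^2\rceil$ independent samples from $\pi$, one of which is the actual world. The debate has length $\mathrm{poly}(\log\Delta,k\log q,B,1/\epsilon)$. It uses at most one opinion or one comparison of two cases on $k$ features. Given access to the opinions, truthful play takes time polynomial in $M$ and $1/\epsilon$.*

## 5 How Deep Must Precedents Go?

An **answering rule of depth $r$** is any measurable map from libraries of depth $r$ and some finite width to $[0,1]$. It sees all features and all opinions in the library, but is not told the prior. A finite debate game played on such a library, whose rules refer only to the library, has an equilibrium whose expected outcome is such a rule. Feature debate has depth $0$.

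**Theorem 15 (Necessary depth).** *Fix $0<\theta\le1/5$ and $0<B\le1/\theta$. Let $1\le k<n$ and $D=\binom nk$. For every answering rule of depth at most $(\ln D)/(30\theta)$, there are a prior and a Boolean question such that, with the exact judge,*
$$\alpha_B\le\frac{1-B\theta}2+o(1),\qquad\text{but the rule has error at least }\frac12-o(1).$$
*Here $o(1)\to0$ as $D\to\infty$, uniformly over the rules.*

Two choices of parameters are of particular interest.

- Take $\theta=1/5$ and $B=5$. Precedent debate has error at most $\epsilon+o(1)$, while depth $(\ln D)/6$ is no better than guessing. In particular, hearing the judge's opinion on *every* true argument about the actual case is not enough.
- Take $\theta=4\epsilon/B$, where $\epsilon\le1/4$ and $B\ge20\epsilon$. For large $D$, the guarantee of Theorem 11 requires depth greater than $B\ln D/(120\epsilon)$. For $k\le n/2$, **the depth of precedent debate is optimal up to an absolute constant**.

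The construction hides a few telling arguments among many decoys. Each non-neutral argument occurs partly in ordinary worlds and partly in rare worlds that are crowded with arguments. For telling arguments, the rare worlds support both sides equally and cancel in the tally. For decoys, the rare worlds account for all of the persuasiveness. Those worlds form a chain of types with geometrically growing probabilities. From inside the chain the decoys also appear to cancel, and the difference shows only at its ends.

## 6 Limitations and Future Work

**Expected error.** Our guarantees average over the prior and concern yes/no questions. They do not protect each individual world. Optimality is in the sense of (1), so another design can be more accurate on a particular question.

**The judge.** Opinions must be fixed in advance and predictable by the debaters. Also, a judge who badly misjudges at least one argument in most worlds has large bias. It would be useful to find the optimal guarantee when such mistakes are sparse.

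**The precedents.** We assume that precedents come from the true prior. With real-valued features we do not claim that truthful play is efficient.

**Other resources.** Theorem 15 concerns rules that learn about the prior from a public library. It does not cover cross-examination of independent copies of a debater. It also uses real-valued features, since a large enough archive reveals a discrete prior.

## 7 Related Work

**AI safety via debate.** The model and the motivating questions are due to Kovařík and Carey (2019). Doubly-efficient debate (Brown-Cohen, Irving, and Piliouras 2024) and debate query complexity (Brown-Cohen et al. 2026) verify a given computation. Prover-estimator debate (Brown-Cohen, Irving, and Piliouras 2025) and the instance-optimal protocol of Li et al. (2026) assume a stable decomposition into claims that a human can decide. Lechner et al. (2026) learn from a verifier that validates the true hypothesis. Heckett and Conitzer (2025) optimize the rules for a principal who knows the desired winner in every scenario. In our setting the designer has only the judge's opinions on partial evidence, and the main task is to find a computation worth debating.

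**Minimax aggregation.** Proposition 4 is an instance of the maximum-entropy principle of Grünwald and Dawid (2004). The closest precursor is the work of Balsubramani and Freund (2015a,b), who combine classifiers and specialists on unlabeled data by a clipped weighted vote. The loss $\psi$ also appears in Farnia and Tse (2016). Guo, Li, and Mu (2026) study a max-min benchmark for calibrated forecasts, and our constraints resemble those of multicalibration (Hébert-Johnson et al. 2018). These works solve a global learning problem. We show that the optimal verdict on one case can be reached from a shallow neighborhood of that case, and we determine the depth required.

**Optimization and locality.** The rate in Lemma 7 is known for finite box-simplex games (Sherman 2017; Jambulapati and Tian 2023). Our recursion applies those ideas with one simplex per world. The indistinguishability argument for Theorem 15 is inspired by lower bounds in distributed computing (Kuhn, Moscibroda, and Wattenhofer 2016; Floréen et al. 2011).

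## 8 Conclusion

A judge who weighs only a few facts at a time supports accurate, bias-tolerant debate exactly on the questions that are close to a weighted vote of arguments. Precedent debate comes within $\epsilon$ of the best possible guarantee for every prior. It does so by asking how the same arguments are used in other cases, and no shallower use of other cases, beyond a constant factor, achieves the same.

## References

Balsubramani, A., and Freund, Y. 2015a. Optimally combining classifiers using unlabeled data. arXiv:1503.01811.

Balsubramani, A., and Freund, Y. 2015b. Scalable semi-supervised aggregation of classifiers. arXiv:1506.05790.

Brown-Cohen, J.; Irving, G.; and Piliouras, G. 2024. Scalable AI safety via doubly-efficient debate. *ICML*.

Brown-Cohen, J.; Irving, G.; and Piliouras, G. 2025. Avoiding obfuscation with prover-estimator debate. Preprint.

Brown-Cohen, J.; Irving, G.; Marshall, S. C.; Newman, I.; Piliouras, G.; and Szegedy, M. 2026. Debate is efficient with your time. arXiv:2602.08630.

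Canetti, R.; Riva, B.; and Rothblum, G. 2013. Refereed delegation of computation. *Information and Computation* 226.

Christiano, P.; Neyman, E.; and Xu, M. 2022. Formalizing the presumption of independence. arXiv:2211.06738.

Farnia, F., and Tse, D. 2016. A minimax approach to supervised learning. *NeurIPS*.

Floréen, P.; Hassinen, M.; Kaasinen, J.; Kaski, P.; Musto, T.; and Suomela, J. 2011. Local approximability of max-min and min-max linear programs. *Theory of Computing Systems* 49.

Grünwald, P., and Dawid, A. P. 2004. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32.

Guo, X.; Li, Y.; and Mu, Y. 2026. Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Hébert-Johnson, Ú.; Kim, M.; Reingold, O.; and Rothblum, G. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Heckett, A., and Conitzer, V. 2025. Designing rules for choosing a winner in a debate. arXiv:2511.23454.

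Irving, G.; Christiano, P.; and Amodei, D. 2018. AI safety via debate. arXiv:1805.00899.

Jambulapati, A., and Tian, K. 2023. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. *NeurIPS*.

Kovařík, V., and Carey, R. 2019. (When) is truth-telling favored in AI debate? arXiv:1911.04266.

Kuhn, F.; Moscibroda, T.; and Wattenhofer, R. 2016. Local computation: Lower and upper bounds. *Journal of the ACM* 63.

Lechner, T.; Pathak, V.; Sabato, S.; and Urner, R. 2026. Towards a theory of learnability via debate. arXiv:2611.17303.

Li, J.; Xun, Z.; Chen, L.; and Brown-Cohen, J. 2026. How to have a sensitive debate: An instance-optimal protocol for AI debate. arXiv:2610.02557.

Rakhlin, A., and Sridharan, K. 2013. Optimization, learning, and games with predictable sequences. *NeurIPS*.

Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.

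## A Proofs

### Proof of Proposition 5

Let block $j$ consist of $j^2$ independent bits, each equal to $1$ with probability $1/j$. Let $f=1$ if some block $j\ge j_0$ has at least $5j/4$ ones. The Chernoff bound gives $\Pr[f=1]\le\sum_{j\ge j_0}e^{-j/48}$, which is at most $\delta$ for large $j_0$.

Block $j$ has fewer than $j/2$ ones with probability at most $e^{-j/8}$. So, almost surely, block $N$ has at least $N/2$ ones for all large $N$. In an $N$-round debate, the debater who wants a high belief can ensure that at least $N/2$ of them are revealed. At least $N^2-2N$ bits of the block stay hidden. In either speaking order, the final belief is then at least
$$\Pr\big[\mathrm{Bin}(N^2-2N,1/N)\ge3N/4\big],$$
which tends to $1$. The optimal answers are those between the minimax beliefs for the two speaking orders (Kovařík and Carey 2019, lemma on optimal play in feature debate). ∎

### Proof of Lemma 7

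Set $h_{T+1}=h_T$ and $\delta_t=h_t-h_{t-1}$. Unmarked sums run over $t=1,\dots,T$. Put
$$Z=\sum\mathbf E\big[\omega_t(h_{t+1}^2-h_t^2)\big],\qquad Q=\sum\mathbf E\big[\omega_{t-1}\delta_t^2\big].$$
Note that $\omega_0=1$ and $\mathbf E\,\omega_t=1$. We prove two inequalities in which $Z-Q$ appears with opposite signs.

*The provisional answers.* Let $F_t(x)=\varphi(x)/B+p_tx$, and let $\Phi_t$ be the objective in (5). Thus $\Phi_0(x)=-2x^2$, which is maximized by $h_0=0$. Strong concavity gives $\Phi_{t-1}(h_t)\le\Phi_{t-1}(h_{t-1})-\omega_{t-1}\delta_t^2$. Therefore
$$\Phi_t(h_t)-\Phi_{t-1}(h_{t-1})\le F_t(h_t)-(\omega_t-\omega_{t-1})h_t^2-\omega_{t-1}\delta_t^2.$$
Summation by parts gives
$$-\sum(\omega_t-\omega_{t-1})h_t^2\le1+\sum\omega_t(h_{t+1}^2-h_t^2).$$
For any question $h$, we have $\Phi_T(h_T)\ge\Phi_T(h)\ge\sum F_t(h)-1-\omega_T$. Summing over $t$ and taking expectations, we get
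$$\sum\mathbf E\big[F_t(h)-F_t(h_t)\big]\le3+Z-Q.\tag{6}$$

*The selection rules.* For $0\le t\le T$, let $z_t=\sum_{s=1}^tR(h_s)-P(h_{t+1}^2)$. For $t\ge1$, let
$$e_t=z_t-\tilde z_t=R(h_t)-R(h_{t-1})-P(h_{t+1}^2-h_{t-1}^2).$$
Coordinatewise, $|e_t|\le2$ and $|e_t|\le P(3|\delta_t|+2|\delta_{t+1}|)$. By the Jensen and Cauchy–Schwarz inequalities, $e_t^2\le13P(\delta_t^2+\delta_{t+1}^2)$.

With $\tilde z_0=0$, we have $\|\tilde z_t-\tilde z_{t-1}\|_\infty\le3$. Hence $y_t\le e^{6\eta}y_{t-1}$, and so $\omega_t\le e^{1/5}\omega_{t-1}$. By (2) and $\delta_{T+1}=0$,
$$\eta\sum\mathbf E\langle y_t,e_t^2\rangle\le13\eta\sum\mathbf E\big[\omega_t(\delta_t^2+\delta_{t+1}^2)\big]\le\frac{13(e^{1/5}+1)}{30}\,Q\le Q.\tag{7}$$

Let $\Lambda(z)=\eta^{-1}\ln\sum_{S,\sigma}\exp(\eta z_{S,\sigma})$. This function is convex, with gradient $y_t$ at $\tilde z_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
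$$\Lambda(z_t)\le\Lambda(\tilde z_t)+\langle y_t,e_t\rangle+\eta\langle y_t,e_t^2\rangle.$$
Convexity gives $\Lambda(z_{t-1})\ge\Lambda(\tilde z_t)+\langle y_t,z_{t-1}-\tilde z_t\rangle$. Subtracting,
$$\Lambda(z_t)-\Lambda(z_{t-1})\le\big\langle y_t,R(h_t)-P(h_{t+1}^2-h_t^2)\big\rangle+\eta\langle y_t,e_t^2\rangle.$$
Moreover, $\Lambda(z_0)\le30\ln(2\Delta)$ and $\Lambda(z_T)\ge T\max_S|J_S-P_S\bar h|-1$. Summing and applying (2) and (7),
$$T\cdot\mathrm{bias}(\bar h)-\sum\mathbf E\langle y_t,R(h_t)\rangle\le1+30\ln(2\Delta)-Z+Q.\tag{8}$$

*Combining the two.* By (2), the left-hand side of (6) equals
$$\frac1B\sum\big(L(h,y_t)-L(h_t,y_t)\big)=\frac TB\,L(h,\bar y)-\frac1B\sum\mathbf E\,\varphi(h_t)+\sum\mathbf E\langle y_t,R(h_t)\rangle.$$
Add (6) and (8), multiply by $B/T$, and use the concavity of $\varphi$:
$$L(h,\bar y)\le\mathbf E\,\varphi(\bar h)-B\cdot\mathrm{bias}(\bar h)+\frac BT\big(4+30\ln(2\Delta)\big).$$
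Since $\Delta\ge2$, we have $4\le3\ln(2\Delta)$. Take the supremum over $h$. ∎

### Proof of Lemma 9

With $G_t=\sum_{s=1}^tp_s$, the solution of (5) is
$$h_t=\mathrm{median}\Big\{\mathrm{clip}\frac{G_t-t/B}{2+2\omega_t},\ \frac12,\ \mathrm{clip}\frac{G_t+t/B}{2+2\omega_t}\Big\}.$$
This expression is $1$-Lipschitz in $G_t$ and in $\omega_t\ge0$.

The recursion therefore involves $O(\Delta T)$ quantities with values in $[0,1]$, of two kinds.

- The *averages* are $P_Sh_t$, $P_S(h_t^2)$, and $P_Sy_{t,S,\sigma}$.
- The *pointwise quantities* are $y_{t,S,\sigma}$, $h_t$, and $g_{\bar y}$. Each is a function of opinions and earlier averages in the same world. This function is $O(T)$-Lipschitz in the $\ell_1$ norm on the whole unit cube of inputs.

Averages are nested at most $2T$ deep. The statistic $c$ of Corollary 13 takes one further $O(T)$-Lipschitz pointwise step.

Replace each $P_S$ by the mean over the $m$ $S$-precedents. Read the opinions and evaluate every step to accuracy $1/m$, keeping each value in its range. Let $a_d$ be the largest expected absolute error, at the root, of a quantity with at most $d$ nested averages, and let $a_{-1}=0$.

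A precedent of a $\pi$-distributed world is $\pi$-distributed. So the estimates made at a precedent have the same expected errors as those made at the root. Given the root, the mean of an exact $[0,1]$-valued quantity over $m$ precedents has the right expectation and variance at most $1/m$. An average at nesting depth $d$ therefore has expected error at most $2a_{d-1}+2m^{-1/2}$, where the first factor $2$ accounts for squaring. The Lipschitz bounds now give
$$a_d\le(\Delta T)^{O(1)}\big(a_{d-1}+m^{-1/2}\big).$$
Hence some $m=(\Delta T)^{O(T)}/\epsilon^2$ makes the expected errors of $g_{\bar y}$ and $c$ at most $\epsilon/4$.

For this choice, $\log m$ is small. Computing sums and maxima by binary trees gives a circuit of depth $O(T\log(m\Delta T))$. Its gates are arithmetic operations, comparisons, and exponentials of numbers of size $O(T)$. All variable denominators are at least $e^{-O(T)}$. Thus a small number of bits per gate gives the required accuracy. ∎

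### Proof of Proposition 14

Run (4) and (5) with the empirical distribution $\hat\pi$ of the archive as the prior. Hats denote quantities computed under $\hat\pi$.

Fix a function $u$ with $|u|\le1$ and an argument $S$, and condition on the $S$-features of all cases. The cases that agree on $S$ with a given case, including that case itself, are independent samples from the conditional law. If there are $C$ of them, then $\hat P_Su-P_Su$ at that case has conditional second moment at most $1/C$. The sum of $1/C$ over the archive is at most $q^k$. By symmetry,
$$\mathbf E|\hat P_Su-P_Su|\le\zeta:=\sqrt{q^k/M}\le\frac{\epsilon}{8B\Delta}.$$

Let $\bar y$ be the rule computed under $\pi$. Apply this estimate to $u=f$ and to $u=\bar y_{S,+1}-\bar y_{S,-1}$. As $\psi$ is $1$-Lipschitz,
$$\mathbf E\,\widehat{\mathrm{bias}}(f)\le\mathrm{bias}(f)+\Delta\zeta,\qquad\mathbf E\,\hat\alpha_B\le\mathbf E\,\hat U(\bar y)\le\alpha_B+\frac\epsilon4+B\Delta\zeta.$$
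By exchangeability, the error on the actual case equals the expected error under $\hat\pi$. Lemmas 6 and 7, applied to $\hat\pi$, bound this by $\alpha_B+B\cdot\mathrm{bias}(f)+3\epsilon/4$.

Each $\hat P_Su$ is a ratio of two sums over the archive. So the verdict is computed by a circuit of polynomial size and depth $O(T\log(M\Delta T))$. Its inputs are opinions and bits that record whether two cases agree on an argument. By the Lipschitz bounds in the previous proof, a small number of fractional bits keeps the rounding error below $\epsilon/4$. Debate this circuit as in Definition 10. ∎

### Proof of Theorem 15

Put
$$\beta=\frac{2\theta}{1-3\theta},\qquad\lambda=1+2\beta,\qquad r=\Big\lfloor\frac{\ln D}{30\theta}\Big\rfloor.$$
Then $\theta=\beta/(2+3\beta)$. Also $\ln\lambda\le2\beta\le10\theta$, so $\lambda^r\le D^{1/3}$. Implied constants may depend on $\theta$. We may assume that the rule has depth exactly $r$.

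**Step 1: Types and symbols.** A world has a hidden *type*, and it carries a *symbol* $\xi_S$ for each of the $D$ sets $S$ of size $k$.

- The *ordinary* types are $\mathsf Y$ and $\mathsf N$. The *rare* types are $\mathsf H_*$ and $\mathsf H_i$ for $-r-1\le i\le r+1$.
- The symbols are a blank, the *telling* symbols $s_+$ and $s_-$, and the *decoys* $s_i$ for $-r\le i\le r+1$. The sign of $s_\pm$ is $\pm1$, and the sign of $s_i$ is $(-1)^i$.

Let $\chi_i=1$ for $i\in\{0,1\}$ and $\chi_i=0$ otherwise. Give pairs of a symbol and a type the following weights, with unlisted pairs having weight zero.

| Symbol | $\mathsf Y$ | $\mathsf N$ | Rare types |
|---|---|---|---|
| blank | $D^{2/3}$ | $D^{2/3}$ | none |
| $s_+$ | $\beta$ | $0$ | $2+2\beta$ on $\mathsf H_*$ |
| $s_-$ | $0$ | $\beta$ | $2+2\beta$ on $\mathsf H_*$ |
| $s_i$ | $\frac\beta2(\lambda^i-(-1)^i\chi_i)$ | $\frac\beta2(\lambda^i+(-1)^i\chi_i)$ | $\lambda^i$ on $\mathsf H_{i-1}$ and $\lambda^{i+1}$ on $\mathsf H_i$ |

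Normalize the table to a probability distribution. Draw the type from its marginal, and then draw the $D$ symbols independently from the conditional distribution given the type.

The non-blank weights total $O(D^{1/3})$. So $\mathsf Y$ and $\mathsf N$ each have probability $1/2-o(1)$, and their probabilities are equal. Given any non-blank symbol, the type is ordinary with probability exactly $\theta$.

**Step 2: The question.** Define $u_{-r-1}=0$ and
$$\lambda u_i=u_{i-1}+\beta(1+\chi_i\lambda^{-i}).$$
Since $\lambda=1+2\beta$, induction gives $u_i\in[0,1]$. Given the type, draw $X$ independently of the symbols, so that $2X-1$ has mean $1,-1,0,(-1)^iu_i$ on the types $\mathsf Y,\mathsf N,\mathsf H_*,\mathsf H_i$, respectively. Then
$$\mathbf E[2X-1\mid\xi_S=s_i]=(-1)^i\,\frac{-\beta\chi_i\lambda^{-i}-u_{i-1}+\lambda u_i}{2+3\beta}=(-1)^i\theta.$$
The corresponding means are $\pm\theta$ for $s_\pm$ and $0$ for the blank. So all symbols of the same sign give the same posterior.

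We turn these variables into features by additive secret sharing. Encode $\xi_S$ in a finite cyclic group, and give the $k$ features in $S$ uniformly random shares that sum to it. Share the pair (type, $X$) among all $n$ features in the same way, using independent randomness for each sharing. A feature is the list of its shares.

The world determines the type, the symbols, and $X$, so the question is Boolean. Any proper subset of the shares of a secret is uniform and independent of the secret. Hence, for $|S|=k$, the posterior of the type, the symbols, and $X$ given $w_S$ equals their posterior given $\xi_S$. For $|S|<k$, it equals their prior.

**Step 3: The ambiguity.** Let $K_\pm$ be the number of sets carrying $s_\pm$. In type $\mathsf Y$, let $y$ choose a uniform set carrying $s_+$, with side $+1$. In type $\mathsf N$, let it choose a uniform set carrying $s_-$, with side $-1$. It abstains if there is no such set or the type is rare.

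Put $\nu=\mathbf E[K_+\mid\mathsf Y]=\Theta(D^{1/3})$ and $\kappa=\Pr[K_+\ge1\mid\mathsf Y]=1-o(1)$. The same numbers apply to $K_-$ in type $\mathsf N$. By symmetry among the sets, $\mathbf E[1/K_+\mid\mathsf Y,\ \xi_S=s_+]=\kappa/\nu$. Therefore
$$p_y=\frac{\theta\kappa}\nu\,(K_+-K_-).$$
We bound the loss $\psi((1-2X)Bp_y)$ type by type.

- In type $\mathsf Y$, we have $K_-=0$ and $\mathbf E|K_+/\nu-1|\le\nu^{-1/2}$. The expected loss is $\psi(-B\theta)+o(1)=(1-B\theta)/2+o(1)$. Type $\mathsf N$ is symmetric.
- In the types $\mathsf H_i$, the tally is $0$ and the loss is $1/2$. Their total probability is $o(1)$.
- Type $\mathsf H_*$ has probability $O(D^{-2/3})$. There $K_+-K_-$ is a sum of $D$ independent uniform signs, so the expected loss is $O(\sqrt D/\nu)=O(D^{1/6})$.

Corollary 12 now gives $\alpha_B\le(1-B\theta)/2+o(1)$.

**Step 4: Shallow opinions are uninformative.** We show that the array of all opinions in a library of depth $r$ has the same law for root types $\mathsf Y$ and $\mathsf N$.

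By Step 2, the symbols in the library form a Markov chain indexed by the tree. For $|S|=k$, an $S$-precedent keeps $\xi_S$, draws a type given $\xi_S$, and draws its other symbols given that type. For $|S|<k$, its type and symbols are fresh.

Call $s_+$, $s_-$, and the $s_i$ with $-j\le i\le j+1$ the *$j$-central* symbols. Two symbols are *$j$-alike* if they are equal, or if they are both $j$-central and have the same sign. Such symbols give equal opinions and are also $(j+1)$-alike. We couple the two libraries so that corresponding symbols at distance $j$ from the root are $j$-alike.

The types $\mathsf Y$ and $\mathsf N$ give equal weight to $\{s_+,s_0\}$, to $\{s_-,s_1\}$, and to each remaining symbol. So their symbols can be coupled to be $0$-alike. This handles the root.

Suppose the coupling is built to distance $j<r$, and consider a pair of corresponding $S$-precedents. If $|S|<k$ or the inherited symbols are equal, give them identical types and symbols. Otherwise, both inherited symbols are $j$-central. Each precedent is ordinary with probability $\theta$, so we can make both ordinary or both rare.

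- If both are ordinary, couple their other symbols identically or as at the root.
- If both are rare, each type is $\mathsf H_*$ or some $\mathsf H_i$ with $|i|\le j+1\le r$. Type $\mathsf H_*$ produces $s_+$ and $s_-$ with equal probability. Type $\mathsf H_i$ produces $s_i$ and $s_{i+1}$ with equal probability. In both cases the two symbols are $(j+1)$-central and have opposite signs, so we couple the other symbols by sign.

This completes the induction. Consequently, an answer based only on the opinions and independent randomness has the same mean on the types $\mathsf Y$ and $\mathsf N$. Its error is at least $\Pr[\mathsf Y]=1/2-o(1)$.

**Step 5: Reading the features does not help.** Identify the finitely many feature values with digits in some base $q$. Let $\tau_\ell(\upsilon,v)$ be the number $\upsilon\in[0,1]$ with its $\ell$-th base-$q$ digit replaced by $v$. Replace each feature $v$ by $\tau_\ell(\upsilon,v)$, using an independent uniform $\upsilon$. This changes neither the opinions nor the bound in Step 3.

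A library for the new prior is obtained from a discrete library by drawing a fresh $\upsilon$ for each feature that is not inherited. Let $\Upsilon\in[0,1]^d$ collect these numbers, let $V$ collect the corresponding digits, and let $O$ be the array of opinions. The pair $(V,O)$ takes finitely many values, has a law that does not depend on $\ell$, and is independent of $\Upsilon$. The rule's answer has the form $G(\tau_\ell(\Upsilon,V),O)$ for a fixed bounded measurable $G$.

For fixed $(v,o)$, we claim that $G(\tau_\ell(\cdot,v),o)\to G(\cdot,o)$ in $L^1$ as $\ell\to\infty$. This holds for continuous $G$, since $\tau_\ell(\cdot,v)$ tends uniformly to the identity. It extends to all $G$ by approximation, since $\tau_\ell(\cdot,v)$ maps Lebesgue measure to a measure with density at most $q^d$.

The rule's error therefore converges to that of $G(\Upsilon,O)$, which is at least $\Pr[\mathsf Y]$ by Step 4. Choose $\ell$ so that the two errors differ by at most $1/D$. ∎
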